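# Exponential Lower Bounds for the One Shot Method with a Scalar Preconditioner in the Optimal Control of the Burgers Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local convergence rate of the One Shot method at global minimizers of a tracking problem for the one-dimensional stationary Burgers equation, as the viscosity $\nu$ tends to zero. The preconditioner is a constant scalar, chosen optimally. For generic $C^1$ targets and a fixed, sufficiently small control cost, the sign pattern of the target decides the outcome. Without a sign change the number of iterations is polynomial in $1/\nu$. With a single change from plus to minus it is at least $e^{(3S-o(1))/\nu}$, where $S>0$ is determined by a convex limit problem. With a change from minus to plus no such preconditioner gives linear convergence. In the second case the exponent $3S$ is sharp if the limit state has a shock. The state iteration alone then has exponent $S$, and the second order sufficient condition holds uniformly in $\nu$.

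## 1 Introduction

For a target $z\in C^1[0,1]$ and $\mu,\nu>0$ we consider the problem
$$\min f(y,u):=\tfrac12\|y-z\|^2+\tfrac\mu2\|u\|^2\quad\text{s.t.}\quad-\nu y''+yy'=u,\quad y(0)=y(1)=0.\tag{P}$$
One Shot methods, which go back to Ta'asan [11], advance state, adjoint and control by one step at a time. Their aim is bounded retardation: an optimization should cost a moderate multiple of a simulation [5]. Griewank [6] derived necessary conditions on the preconditioner, and Hamdi and Griewank [7] obtained convergence from a doubly augmented Lagrangian. For linear problems with contraction factor $\rho$, Bonazzoli, Haddar and Vu [1, 2] proved convergence for step sizes of order $(1-\rho)^4$ and found the exact threshold in the scalar case.

Kaland, De Los Reyes and Gauger [8] formulated the method for (P) in function space, with a Picard step for the state and a scalar preconditioner $\gamma$. Their Lemma 6 assumes contraction and certain smallness conditions, and restricts $\gamma$ only by $\gamma>\mu/2$. In their experiments with $z=1$, the best iteration count roughly doubles when $\nu$ decreases from $0.1$ to $0.01$.

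We determine how far this extends to small viscosity. Let $N$ be the asymptotic number of iterations per fixed error reduction near a global minimizer, for the best constant $\gamma$. We prove the following for fixed $z$ and $\mu$.

- If $z$ has no zero, then $c\nu^{-2/3}\le N\le\nu^{-C}$.
- If $z$ has a single zero, which is simple and where it changes from plus to minus, and if $\mu$ is small or $z$ is antisymmetric, then $N\ge e^{(3S-o(1))/\nu}$.
- If $z$ changes from minus to plus and $\mu$ is small, then no $\gamma$ gives linear convergence for small $\nu$.

The second bound is sharp if the inviscid optimal state has a shock, for example for $z=\cos\pi x$ and $\mu=0.1$. There the state and adjoint iterations contract locally in suitable norms and the second order condition holds uniformly. Nevertheless the optimization is slower than the simulation by the factor $e^{(2S+o(1))/\nu}$. So these two hypotheses cannot replace the smallness conditions of [8].

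The exponentially slow motion of viscous shocks, which lies behind the exponent $S$, is classical [4, 9], see also [12]. The cubic dependence on $1-\rho$ is that of the scalar model in [1]. A slow mode of the state iteration does not by itself give a lower bound, however, because the coupling to the control could damp it. Our main task is to exclude this for every $\gamma$, at minimizers that are not known explicitly.

Section 2 describes the minimizers for small $\nu$. Section 3 introduces the method and states the main theorem, which is proved in section 4. Section 5 treats the variant used in the one-dimensional experiments of [8].

**Notation.** $\|\cdot\|$ is the norm of $L^2(0,1)$ or the corresponding operator norm. The pairing $\langle g,h\rangle=\int_0^1gh$ is bilinear, and $T$ denotes transposition with respect to it. The viscosity is always sufficiently small. Constants $c,C>0$, including those in $\lesssim$ and $\asymp$, are independent of $\nu$, $\gamma$ and the choice of minimizer. $P$ is a generic power $\nu^{-C}$, $\Lambda=\log(1/\nu)$, and *negligible* means $O(e^{-c/\nu})$.

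## 2 Problem statement

### 2.1 The optimality system

For a feasible pair put
$$Y(x)=\int_0^xy,\qquad v=\tfrac12y^2-\nu y'.$$
Then $v'=u$ and $\int v=\frac12\|y\|^2$. Hence $v$ is bounded in $H^1$ on the level set $f\le f(0,0)$. Since $y^2=2v$ at interior extrema of $y$, we obtain
$$\|v\|_{H^1}+\|y\|_\infty+\nu\|y'\|_\infty\lesssim1.\tag{1}$$
In particular global minimizers exist. From now on $(y,u)$ is any one of them. Eliminating $u$ and differentiating shows that $p=-\mu u$ lies in $H^1_0$ and solves $-\nu p''-yp'=y-z$. Therefore
$$Q:=1+p'=1-\mu u'\quad\text{satisfies}\quad\nu Q'+yQ=z.\tag{2}$$
From $\nu\|p''\|\lesssim1+\|p'\|$ and $\|p'\|^2\le\|p\|\|p''\|$ we get $\|Q\|_\infty\lesssim\nu^{-2}$. Variation of constants gives
$$Q(x)=Q(0)e^{-Y(x)/\nu}+\frac1\nu\int_0^xz(t)e^{(Y(t)-Y(x))/\nu}dt,\tag{3}$$
$$y'(x)=y'(s)e^{(Y(x)-Y(s))/\nu}+\frac1\nu\int_x^su(t)e^{(Y(x)-Y(t))/\nu}dt.\tag{4}$$
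On $H^2\cap H_0^1$ we define
$$L_\zeta w=-\nu w''+yw'+\zeta y'w,\qquad F=L_0,\qquad E=L_1.$$
The second order necessary condition reads
$$\mathcal B(w,w):=\mu\|Ew\|^2+\int Qw^2\ge0.\tag{5}$$

### 2.2 The inviscid limit

We distinguish three cases. The number $\mu_0(z)>0$ is fixed in the proofs.

- **(A)** $z>0$ on $[0,1]$. We put $x_0=1$ and $d(x)=x$.
- **(B)** $z>0$ on $[0,x_0)$, $z<0$ on $(x_0,1]$ and $z'(x_0)<0$, where $0<x_0<1$. Moreover $\mu\le\mu_0(z)$ or $z(1-x)=-z(x)$. We put $d(x)=\min(x,1-x)$.
- **(C)** $z(s)<0<z(t)$ for some $s<t$, and $\mu\le\mu_0(z)$.

The reflection $(x,y,u,z)\mapsto(1-x,-y,-u,-z)$ leaves (P) invariant. Up to this reflection and for small $\mu$, the cases cover every $z$ with simple zeros and $z(0)z(1)\ne0$. In case (B) we often argue on $[0,x_0]$ only and obtain the statement on $[x_0,1]$ by reflection.

For the rest of this section we assume (A) or (B). Let $v_*$ minimize the strictly convex functional
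$$I(w)=\int_0^1\Big(\frac\mu2w'^2+w-|z|\sqrt{2w}\Big)\quad\text{on}\quad\mathcal V=\{w\in H^1:\ w\ge0,\ w=0\text{ where }d=0\}.$$
Put $y_*=\operatorname{sign}(z)\sqrt{2v_*}$ and, in case (B),
$$S=\min\Big(\int_0^{x_0}|y_*|,\ \int_{x_0}^1|y_*|\Big).$$

**Lemma 1.** *As $\nu\to0$, $v\to v_*$ uniformly and $y\to y_*$ in $L^2$. We have $v_*>0$ wherever $d>0$ and $z\neq0$, and $v_*'\ge2c_0>0$ near $0$. In case (B), $\mu z'(x_0)^2>4/27$ implies $v_*(x_0)>0$.*

*Proof.* We have $f-\frac12\|z\|^2=\int(\frac\mu2v'^2+v-zy)$. Let $s\ge0$ be smooth, zero where $d=0$, and a positive constant near $x_0$. For the state $s(x)\tanh\big(s(x_0)(x_0-x)/2\nu\big)$ this expression tends to $I(s^2/2)$. The functions $s^2/2$ are dense in $\mathcal V$, so the upper limit of the optimal values of the expression is at most $I(v_*)$.

Along a subsequence $v\rightharpoonup v_0$ in $H^1$. Since $\nu\|y'\|^2=\langle u,y\rangle\lesssim1$, we have $|y|\to\sqrt{2v_0}$ in $L^2$. Where $v>0$, every zero of $y$ has $y'<0$. Thus $y$ has at most one zero on each compact subinterval of $\{v_0>0\}$, and we may assume $y\to y_0$ in $L^2$. It follows that
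$$\int\Big(\frac\mu2v_0'^2+v_0-zy_0\Big)\le I(v_*).\tag{6}$$
If $v_0(0)>0$, then $y_0<0$ on the component of $\{v_0>0\}$ containing $0$, and this component does not contain $1$. The reflected statement holds at $1$. Call a component *bad* if it contains a point with $d=0$. On a bad component not containing $x_0$ the integrand in (6) is positive. Replacing $v_0$ and $y_0$ by zero there lowers the integral strictly.

Suppose that in case (B) a bad component, say the left one, contains $x_0$. After these replacements, the integral is at least the minimum $I_R$ of the part of $I$ over $(x_0,1)$, with a free value at $x_0$. If $z$ is antisymmetric, then $I(v_*)=2I_R<I_R$. In general $I_R\ge-\frac12\int_{x_0}^1z^2$, while $I(v_*)\to-\frac12\|z\|^2$ as $\mu\to0$. Either hypothesis in (B) therefore contradicts (6).

So the replacements produce an element of $\mathcal V$. By minimality of $v_*$ there were no bad components, $v_0=v_*$ and $y_0=y_*$.

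Nonnegative variations show that $\mu v_*''\le1$ and that $|z|/\sqrt{v_*}$ is locally integrable on $\{d>0\}$. In case (A) this also holds for the even extension across $1$. Near a zero $\bar x$ of $v_*$ with $d(\bar x)>0$ we get $v_*\le(x-\bar x)^2/2\mu$, and integrability forces $z(\bar x)=0$. Where $v_*>0$ we have $\mu v_*''=1-|z|/\sqrt{2v_*}$. Thus $v_*$ is concave near $0$, which gives $c_0$.

Finally suppose $v_*(x_0)=0$, and let $k=\limsup_{x\to x_0}|y_*|/|x-x_0|<\infty$. Integrating the equation twice from $x_0$, where $v_*'=0$, gives $k>0$ and $\mu k^2\le1-|z'(x_0)|/k$. Hence $\mu z'(x_0)^2\le\mu k^2(1-\mu k^2)^2\le4/27$. ∎

### 2.3 The layers

Put $\psi=-\nu y''=L_{-1}y$.

**Lemma 2.** *We have $\|u\|_\infty+\|Q\|_{L^1}\lesssim1$, and $Q>0$ on $\{d\ge\eta\}$ for each fixed $\eta>0$. On compact subsets of $(0,x_0)$, $y\to y_*$ uniformly, $|y'|\lesssim1$ and $Q\gtrsim1$. There is a small fixed $x_1>0$ such that on $[0,x_1]$*

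1. *$0<y'\lesssim(x+\nu^{2/3})^{-1/2}$ and $cx-C\nu^{2/3}\le y^2\lesssim x$,*
2. *$u\ge c_0$ for $x\ge C\nu^{2/3}$, and $-C\nu^{-2/3}\le Q(0)<0$,*
3. *$\psi\gtrsim\nu x$ and $\int_0^{x_1}\psi^2\lesssim\nu^{2/3}$.*

*Proof.* On a compact subinterval of $(0,x_0)$ we have $v\ge c$. If $y\le\sqrt c$ at some point, then $\nu y'=y^2/2-v$ makes $y$ negative within distance $O(\nu)$, and it stays negative. By Lemma 1 we therefore have $y\gtrsim1$ locally. Now (4) bounds $y'$ and (3) gives $Q\gtrsim1$ locally. Since $Qe^{Y/\nu}$ increases on $[0,x_0]$, $Q$ changes sign at most once there and is positive on $[\eta,x_0]$. So $v''\le1/\mu$ on this interval, and $u\to v_*'$ locally uniformly by semiconcavity.

By (2), the function
$$\mathcal H=\mu\big(\tfrac12u^2+\nu y'u'\big)+zy-\tfrac12y^2$$
satisfies $\mathcal H'=z'y$. On interior intervals $u'$ is bounded in $L^1$, so $\nu y'u'\to0$ in $L^1$. Hence $\mathcal H$ is bounded on $[0,1]$. Evaluating it at a maximum of $|u|$ gives $|u|\lesssim1$. As $\int_0^xQ=x-\mu u$ and $Q$ has at most two sign changes, $\|Q\|_{L^1}\lesssim1$.

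On $[0,2x_1]$ we have $y^2\le Cx_1+o(1)$ with $C$ independent of $x_1$, because $y^2=2v$ at interior extrema. Averaging $\mathcal H$ over $(x_1/2,x_1)$ and taking $x_1$ small gives
$$\tfrac12u^2+\nu y'u'\ge c_0^2\quad\text{on }[0,x_1].\tag{7}$$
Where $Q\ge0$ we have $u\ge u(x_1)-x_1/\mu\ge c_0$, and where $Q<0$ the function $u$ increases. Since $u(0)=0$, it follows that $Q(0)<0$ and $u>0$ on $(0,x_1]$.

Formula (4) gives first $y'(x_1)>0$, then $y'>0$ on $[0,x_1]$, and then $y'\lesssim1+1/y$. Thus $yy'\lesssim1$, $y^2\lesssim x$ and $|\psi|\lesssim1$. If $y'(x)=M$ with $x\le x_1/2$, then $y'\ge M/2$ on $[x,x+cM\nu]$. At the right end $yy'\gtrsim M^3\nu$, so $M\lesssim\nu^{-1/3}$.

By (7), $u'\gtrsim\nu^{-2/3}$ until $u$ reaches $c_0$. Therefore $y^2/2\ge v\ge cx-C\nu^{2/3}$. On $[0,\nu^{2/3}]$ we have $Y\lesssim\nu$, so (3) and the $L^1$ bound give $|Q(0)|\lesssim\nu^{-2/3}$. This proves 1 and 2.

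For small $x_1$ we have $z-y\ge c$ on $[0,2x_1]$ and, by (3), $Q\ge2$ on $[x_1,2x_1]$. Integrating $\psi'-y\psi/\nu=u'-y'^2\le-1/\mu$ backwards over the latter interval gives $\psi(x_1)\gtrsim\nu$. Moreover $\psi(0)=0$, and one more differentiation gives
$$-\nu\psi''+(3y'+y^2/\nu)\psi=yy'^2+(z-y)/\mu\ge c\quad\text{on }[0,x_1].$$
The maximum principle yields $\psi\gtrsim\nu x$. Finally $\int_0^{x_1}\psi^2\lesssim\int_0^{x_1}\psi\le\nu y'(0)\lesssim\nu^{2/3}$. ∎

The next lemma treats $v_*(x_0)>0$ and $v_*(x_0)=0$ together.

**Lemma 3.** *There is $\alpha$ with $\sqrt\nu\lesssim\alpha\lesssim1$, and $\alpha\asymp1$ if $v_*(x_0)>0$, with the following property. Let*
$$\delta=\nu/\alpha,\qquad a=\alpha+|x-x_0|,\qquad b=(d+\nu^{2/3})^{1/2},\qquad\ell=ab.$$
*Then $|y|\lesssim\ell$, $|u|\lesssim a$, $|y'(x_0)|\lesssim\alpha/\delta$, and $y\gtrsim\ell$ on $[C\nu^{2/3},x_0-C\delta]$.*

*Proof.* In case (A) take $\alpha=1$. Since $v\ge c$ on $[x_1,1]$, the only zero of $y$ there is $1$. The first argument in the proof of Lemma 2 gives $y\gtrsim1$ on $[x_1,1-C\nu]$.

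In case (B) it remains to consider $U=[x_1,1-x_1]$. On a neighborhood of $U$ we have $Q>0$ and $v''\le1/\mu$. For $\varphi\in H^1_0$,
$$\int(2\nu^2\varphi'^2+v\varphi^2)=\tfrac12\int(2\nu\varphi'+y\varphi)^2\ge0.$$
If $v=-M<0$ at a point near $U$, then $v\le-M/2$ on an interval of length $\sqrt{\mu M}=o(1)$. Testing on this interval gives $M\le C_1\nu$.

Put $m=(v+2C_1\nu)^{1/2}\gtrsim\sqrt\nu$ and $\alpha=m(x_0)$. The inequality $0\le m^2+ut+t^2/2\mu$, used with $t=\pm cm$, gives $|u|\lesssim m$ on $U$. Hence $|m'|\lesssim1$.

For large $K$, the function $y-Km$ increases wherever it is positive, since there $\nu y'\ge K^2m^2/4$. It is negative at $1-x_1$, hence $y\le Km$ on $U$. By reflection $|y|\lesssim m$, and so $\nu|y'|\lesssim m^2$.

For $x$ near $x_0$, test (2) with a hat function of radius $cm(x)$ centered at $x$. On its support $\int Q=\int(1-\mu u')\lesssim m(x)$. This gives $|z(x)|\lesssim m(x)$. Together with $|m'|\lesssim1$ and $z'(x_0)\ne0$ we obtain $m\asymp a$ on $U$. Only the lower bound for $y$ remains.

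Let $Z=\{x\in U:m<K\sqrt\nu\}$ with $K$ large. Outside $Z$,
$$|y|\le m/2\quad\Longrightarrow\quad(y/m)'\le-m/4\nu.\tag{8}$$
If $Z\ne\emptyset$, then $\alpha\asymp\delta\asymp\sqrt\nu$ and $Z$ lies within $C_2\delta$ of $x_0$.

We claim that $\nu Q(x_0)\lesssim\delta^2$. If $Z\neq\emptyset$, then $Q$ has bounded mean on $|x-x_0|\le\delta$, and (2) gives $Q(x_0)\lesssim1$. If $Z=\emptyset$, then by (8) $y/m$ crosses $[-\frac12,\frac12]$ once, within length $O(\delta)$. On at least one side of $x_0$ we then have $Y(t)-Y(x_0)\le C\nu-c\alpha|t-x_0|$. Formula (3) or its reflection proves the claim.

Let $x_0-s$ be the first point of $U$ with $y\le m/2$, and suppose $s>C_2\delta$. By (8), $Y(x_0-s)-Y(x_0)\ge c\alpha s-C\nu$. On the preceding interval of length $\nu/(\alpha+s)$, $Y$ varies by $O(\nu)$ and $z\gtrsim s$. Hence (3) gives
$$\nu Q(x_0)\gtrsim\frac{s\nu}{\alpha+s}e^{cs/\delta}\gtrsim\delta^2e^{cs/\delta}.$$
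Therefore $s\lesssim\delta$. ∎

We collect some consequences. Let $\omega=e^{(Y-Y(x_0))/2\nu}$. The two intervals excluded in Lemma 3 contribute $O(\nu)$ to $\int\ell$, and $\alpha\ell\gtrsim\nu$. For $0\le x\le t\le x_0$ it follows that
$$\frac{\omega(x)}{\omega(t)}\lesssim e^{-c\xi},\qquad\frac{a(x)}{a(t)}\lesssim1+\xi,\qquad\text{where }\xi=\frac1\nu\int_x^t\ell.\tag{9}$$
Also $\omega\asymp1$ for $|x-x_0|\lesssim\delta$. Using (4) with $s=x_0$ we get
$$\omega\lesssim e^{-c|x-x_0|/\delta},\qquad|y'|\lesssim1/b+(\alpha/\delta)\omega^2.\tag{10}$$
In case (B), formulas (3) and (9) give
$$Q\lesssim1\ \text{ for }d\ge x_1,\qquad Q\gtrsim\delta/\alpha\ \text{ for }|x-x_0|\le\delta,\qquad\int|Q|\omega\lesssim\delta^2/\alpha.\tag{11}$$
The first bound uses $|z|\lesssim\ell$ on $\{d\ge x_1/2\}$. For the second, restrict the integral in (3) to $[x_0-2\delta,x_0-\delta]$. For the third, Fubini's theorem gives the bound $C\nu^{-1}\int(t-x_0)^2\omega(t)\,dt$ up to a negligible term.

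## 3 General setting of the One Shot method

In one dimension the iteration (38) of [8] reads, with homogeneous Dirichlet conditions,
$$\begin{aligned}-\nu y_{k+1}''+y_ky_{k+1}'&=u_k,\\-\nu p_{k+1}''-(y_kp_{k+1})'&=y_k-z-y_k'p_k,\\u_{k+1}&=u_k-\gamma^{-1}(\mu u_k+p_k).\end{aligned}\tag{12}$$
This is a smooth map of $H^1_0\times H^1_0\times L^2$. Let $r(\gamma)$ be the spectral radius of its derivative $J_\gamma$ at $(y,p,u)$. Suppose that for all nearby starting points the $k$-th error is at most a constant times $\theta^k$ times the initial error. Then $r(\gamma)\le\theta$. Conversely such a bound holds if $r(\gamma)<\theta<1$. We therefore define
$$N=\inf\{(1-r(\gamma))^{-1}:\ \gamma>0,\ r(\gamma)<1\},\qquad\inf\emptyset=\infty.$$

The state iteration alone has the derivative $G_y=-F^{-1}y'$. It is compact and self-adjoint for the scalar product $\int w'\varphi'e^{-Y/\nu}$. Its norm in this scalar product is its spectral radius $\rho$. The derivative $-F^{-T}y'$ of the adjoint iteration is similar to $G_y$, because $L_\zeta^T(e^{-Y/\nu}w)=e^{-Y/\nu}L_\zeta w$.

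**Theorem 1.** *Fix $z$ and $\mu$. For any choice of global minimizers of (P), the following holds as $\nu\to0$.*

1. *In case (A), $c\nu^{-2/3}\le N\le\nu^{-C}$.*
2. *In case (B), $N\ge e^{(3S-o(1))/\nu}$. If moreover $v_*(x_0)>0$, in particular if $\mu z'(x_0)^2>4/27$, then*
$$N=e^{(3S+o(1))/\nu},\qquad1-\rho=e^{-(S+o(1))/\nu},\qquad\mathcal B(w,w)\ge c\|Ew\|^2.$$
3. *In case (C), $N=\infty$ for small $\nu$, and $r(\gamma)\ge2$ for every $\gamma>\mu/2$.*

The operator $J_\gamma$ is a compact perturbation of $\operatorname{diag}(0,0,1-\mu/\gamma)$. Its spectrum consists of $0$, $1-\mu/\gamma$ and isolated eigenvalues of finite multiplicity. In particular
$$r(\gamma)<1\quad\Longrightarrow\quad\gamma>\mu/2\ \text{ and }\ (1-r(\gamma))^{-1}\ge\gamma/\mu.\tag{13}$$
An eigenvector $(\dot y,\dot p,\dot u)$ for $\lambda=1/\zeta\neq1-\mu/\gamma$ satisfies
$$\lambda L_\zeta\dot y=\dot u,\qquad\lambda L_\zeta^T\dot p=Q\dot y,\qquad(\gamma(\lambda-1)+\mu)\dot u=-\dot p.$$
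So $\lambda$ is an eigenvalue if and only if the Dirichlet problem
$$L_\zeta w=h,\qquad\kappa L_\zeta^Th+Qw=0,\qquad\kappa:=\zeta^{-3}\big(\gamma(1-\zeta)+\mu\zeta\big),\tag{14}$$
has a nontrivial solution.

## 4 Convergence Analysis

Sections 4.1 to 4.3 concern cases (A) and (B). We write $\sigma=1-\zeta$, so that $L_\zeta=E-\sigma y'$.

### 4.1 The slow mode

Let $R_\zeta g$ solve $L_\zeta w=g$ separately on $(0,x_0)$ and $(x_0,1)$, with zero values at $0$, $x_0$ and $1$. In case (A) this is just $L_\zeta^{-1}g$.

**Lemma 4.** *For $|\sigma|\le c/\Lambda$ the operator $R_\zeta$ exists and $|R_\zeta h|\lesssim\|h\|/a$. In case (B), whenever $D(\zeta)\neq0$,*
$$L_\zeta^{-1}h=R_\zeta h+W_\zeta\frac{\langle\Phi_\zeta,h\rangle}{D(\zeta)},\qquad D(\zeta)=\varepsilon+\sigma+O(\Lambda|\sigma|^2),\qquad\varepsilon=e^{-(S+o(1))/\nu}.\tag{15}$$
*If $D(\zeta)=0$, then $L_\zeta$ is singular. Moreover $|W_\zeta|\lesssim\omega/\alpha$, $\|\Phi_\zeta\|\lesssim1$ and $\|\Phi_1\|\gtrsim1$. The quantities $H=R_\zeta^TQR_\zeta$, $\chi=R_\zeta^TQW_\zeta$ and $q=\int QW_\zeta^2$ satisfy*
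$$\|H\|\lesssim\nu^{-1/2},\qquad\|\chi\|+|q|\lesssim q_0,\qquad\nu^2\lesssim q_0\lesssim\nu^{-1/2},\tag{16}$$
*where $q_0=q|_{\zeta=1}$. All these objects are holomorphic in $\zeta$ and real for real $\zeta$.*

*Proof.* Let $G(x)=\int_0^xg$, and let $\bar G$ be its mean on $(0,x_0)$ with weight $e^{-Y/\nu}$. Then
$$R_1g(x)=\frac1\nu\int_x^{x_0}\frac{\omega(x)^2}{\omega(t)^2}\big(G(t)-\bar G\big)dt.$$
Suppose $|G|\le b\omega^j$ with $j\in\{0,1\}$. We have $\int_0^{x_0}be^{-Y/2\nu}\lesssim\nu$ by (9), and $\int_0^{x_0}e^{-Y/\nu}\gtrsim\nu^{2/3}$. Hence $|\bar G|\lesssim b(0)\omega(0)^j\lesssim b\omega^j$. Substituting $\xi$ for $t$ and using (9), we obtain
$$|R_1g|\lesssim\omega^j/a,\qquad\nu|(R_1g)'(x_0-)|\lesssim1.\tag{17}$$
By (10), $\int_0^x|y'|/a\lesssim\Lambda b(x)$. So $R_1y'$ has norm $O(\Lambda)$ on the functions bounded by a multiple of $\omega^j/a$. The series $R_\zeta=\sum_k(\sigma R_1y')^kR_1$ converges for $|\sigma|\le c/\Lambda$ and again satisfies (17). For $g=h\in L^2$ we have $|G|\lesssim b\|h\|$, which proves the first claim.

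In case (B) put $[w]=\nu(w'(x_0-)-w'(x_0+))$ and define $\Phi_\zeta$ by $\langle\Phi_\zeta,h\rangle=-[R_\zeta h]$. Then $\|\Phi_\zeta\|\lesssim1$ by (17). The formula for $R_1$ gives
$$\Phi_1(x)=\int_0^x\omega^{-2}\Big/\int_0^{x_0}\omega^{-2}\quad\text{on }[0,x_0].$$
Thus $0\le\Phi_1\le1$, and $1-\Phi_1$ is negligible for $d\ge x_1$.

The function $V=\omega^2\Phi_1\in H_0^1$ solves $EV=0$ off $x_0$, and by Lemma 1
$$[V]=\nu\Big/\!\int_0^{x_0}\omega^{-2}+\nu\Big/\!\int_{x_0}^1\omega^{-2}=e^{-(S+o(1))/\nu}.$$
By (10), the primitive of $y'V$ is $O(\alpha b\omega)$. Hence $|R_\zeta(y'V)|\lesssim\omega$ and $|\langle\Phi_\zeta,y'V\rangle|\lesssim\alpha$.

Let $\beta=-\langle\Phi_1,y'V\rangle$. Integration by parts gives $\beta=\nu^{-1}\int y^2\omega^2\Phi_1^2$ up to a negligible term. Restricting this integral to $[x_0-2C\delta,x_0-C\delta]$ shows $\beta\asymp\alpha$. Set
$$W_\zeta=\beta^{-1}\big(V+\sigma R_\zeta(y'V)\big),\qquad D(\zeta)=[W_\zeta],\qquad\varepsilon=[V]/\beta.$$
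Then $L_\zeta W_\zeta$ is $D(\zeta)$ times the Dirac mass at $x_0$. This proves the formula for $L_\zeta^{-1}$ and the assertion on $D(\zeta)=0$. The expansion of $D$ follows from Cauchy's estimate after decreasing $c$.

Finally, (11) gives
$$\|H\|\lesssim\int\frac{|Q|}{a^2}\lesssim\frac1\alpha,\qquad\|\chi\|+|q|\lesssim\frac1{\alpha^2}\int|Q|\omega\lesssim\frac{\delta^2}{\alpha^3}.$$
It also gives $q_0\gtrsim\delta^2/\alpha^3=\nu^2/\alpha^5$, since $W_1$ is negligible where $Q<0$. ∎

### 4.2 Lower bounds for the preconditioner

We first show that the inflow layer forces $\gamma$ to be large. The use of the point $\lambda=-1$ goes back to [6].

**Lemma 5.** *If $r(\gamma)<1$, then $\gamma\ge c_1\nu^{-2/3}$.*

*Proof.* By (13), $\kappa<0$ for real $\lambda\le-1$. The maximum of $\kappa\|L_\zeta w\|^2+\int Qw^2$ over $\|w\|=1$ depends continuously on $\lambda$ and is negative as $\lambda\to-\infty$. If it vanished, a maximizer would solve (14). Hence at $\lambda=-1$
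$$(2\gamma-\mu)\|L_{-1}w\|^2\ge\int Qw^2\quad\text{for all }w\in H^2\cap H^1_0.\tag{18}$$

Let $A$ solve $L_{-1}A=0$ with $A(0)=0$ and $A'(0)=1$. On $(0,x_1]$ the quotient $\eta=A/y$ satisfies
$$(\nu e^{-Y/\nu}y^2\eta')'=e^{-Y/\nu}\psi y\eta,$$
and the expression in parentheses vanishes at $0$. So $\eta$ is positive and increasing. Integrating the right side over $[x_1/2,x_1/2+\nu]$ and using $\psi\gtrsim\nu$ there, we find $\eta(3x_1/4)\ge e^{c/\nu}\eta(x_1/2)$.

By the Fredholm alternative there are $w\neq0$ in $H^2\cap H_0^1$ and $k\in\mathbb R$ with $L_{-1}w=k\psi1_{(0,x_1)}$. On $[0,x_1]$, $w-ky$ is a multiple of $A$. Put
$$n=\|w\|_{L^2(x_1/4,x_1)}>0,\qquad M=\max_{[0,x_1/2]}|w-ky|.$$
Then $e^{c/\nu}M\lesssim n+|k|$ and $|k|\lesssim n+M$. Hence $|k|\lesssim n$ and $M=o(n)$.

On the part of $[0,x_1]$ where $Q<0$ we have $y=o(1)$, and thus $w=o(n)$. Lemma 2 now gives $\int_0^{x_1}Qw^2\gtrsim n^2$. In case (B) the reflected argument with $k=0$ gives $\int_{1-x_1}^1Qw^2\ge0$. Elsewhere $Q>0$. Since $\|L_{-1}w\|^2\lesssim\nu^{2/3}n^2$, the claim follows from (18). ∎

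It is essential below that $\nu^{-2/3}$ exceeds the bounds in (16) by a power of $\nu$.

**Lemma 6.** *In case (B), $r(\gamma)\ge1$ whenever $c_1\nu^{-2/3}\le\gamma\le c\,q_0\varepsilon^{-3}$.*

*Proof.* By (14), $\lambda=1$ is an eigenvalue for all $\gamma$ or for none, and we may assume the latter. Let
$$\mathcal O=\{\zeta:\ |\zeta|<1,\ |\sigma|<\Lambda^{-2}\}.$$
We show that (14) has no nontrivial solution on $\partial\mathcal O$ for any $\gamma$ in the stated interval, and has one in $\mathcal O$ for one such $\gamma$. By continuity of the Riesz projections, the number of eigenvalues with $1/\lambda\in\mathcal O$ is then constant and positive.

*Step 1: a priori bounds.* On $\overline{\mathcal O}$ we have $|D|\asymp\varepsilon+|\sigma|$, $\|\Phi_\zeta\|\asymp1$ and $q=q_0(1+O(\Lambda|\sigma|))$. By (15), problem (14) is equivalent to the symmetric system
$$\begin{aligned}(\kappa+H)h+t\chi+n\Phi_\zeta&=0,\\\langle\chi,h\rangle+qt-Dn&=0,\\\langle\Phi_\zeta,h\rangle-Dt&=0\end{aligned}\tag{19}$$
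for $h\in L^2$ and $t,n\in\mathbb C$. A nontrivial solution has $h\ne0$, and we normalize $\|h\|=1$.

Put $B=\nu^{-1/2}+\gamma|\sigma|\gtrsim q_0$. The first equation gives $|n|\lesssim B+q_0|t|$. The other two give $qt^2=n\langle\Phi_\zeta,h\rangle-t\langle\chi,h\rangle$. Combining these and using the second equation again, we obtain
$$q_0|t|^2\lesssim B,\qquad|n|\lesssim B,\qquad|\sigma|^2|n|^2\lesssim q_0B.\tag{20}$$

*Step 2: the arc $|\sigma|=\Lambda^{-2}$.* The first equation and (20) give $B\lesssim\nu^{-1/2}+\sqrt{q_0B}/|\sigma|$. Hence $B\lesssim\nu^{-1/2}\Lambda^4$ and $\gamma\lesssim\nu^{-1/2}\Lambda^6$, which is excluded.

*Step 3: the arc $|\zeta|=1$.* By conjugation we may take $\zeta=e^{-i\theta}$ with $0<\theta\lesssim\Lambda^{-2}$. Then $\operatorname{Im}\kappa\ge\gamma\theta/2$ and $|\operatorname{Im}D|\lesssim\theta$. By Cauchy's estimate, the imaginary parts of $H,\chi,\Phi_\zeta,q$ are at most $C\Lambda\theta$ times their bounds in Lemma 4.

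Pair (19) with $(\bar h,\bar t,\bar n)$ and take imaginary parts. The real symmetric part of the system drops out. After division by $\theta$ we get
$$\gamma\lesssim\Lambda B+|\operatorname{Re}(\bar nt)|.$$
The second equation gives $\operatorname{Re}(\bar nt)=|n|^2\operatorname{Re}(D/q)+O(|n|)$. Since $D=\varepsilon+i\theta+O(\Lambda\theta^2)$, we have $|\operatorname{Re}(D/q)|\lesssim(\varepsilon+\Lambda\theta^2)/q_0$. With (20) it follows that $\gamma\lesssim\Lambda B+\varepsilon|n|^2/q_0$. But $\Lambda B=o(\gamma)$, so
$$\gamma q_0\lesssim\varepsilon|n|^2.$$
If $\gamma\theta\le\nu^{-1/2}$, this is impossible because $\varepsilon$ is negligible. Otherwise $B\asymp\gamma\theta$, and the product of the last two bounds in (20) gives $|n|^3\lesssim q_0\gamma^2$. Therefore $\gamma\gtrsim q_0\varepsilon^{-3}$, which is excluded if $c$ is small.

*Step 4: an unstable eigenvalue.* Take $\gamma=q_0\|\Phi_1\|^2\nu^{-6}$, which lies in the stated interval. Let $\sigma=\nu^2s$ with $|s-e^{i\pi/3}|\le1/4$. Then $\zeta\in\mathcal O$ and $K:=\kappa+H=\gamma\sigma(\mathrm{Id}+o(1))$. Eliminating $h$ shows that (19) has a nontrivial solution exactly when
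$$\big(D+\langle\Phi_\zeta,K^{-1}\chi\rangle\big)^2+\langle\Phi_\zeta,K^{-1}\Phi_\zeta\rangle\big(q-\langle\chi,K^{-1}\chi\rangle\big)=0.$$
Since $\|K^{-1}\|\lesssim\nu^4/q_0$, the left side is $\nu^4(s^2+s^{-1}+o(1))$, uniformly in $s$. By Rouché's theorem it has a zero. ∎

Lemmas 5 and 6, together with (13), prove the lower bounds for $N$ in cases (A) and (B).

### 4.3 Sharpness

We now assume $v_*(x_0)>0$, which is automatic in case (A). Thus $\alpha\asymp1$. In case (A) we put $\varepsilon=1$.

**Lemma 7.** *$\|L_\zeta^{-1}\|\le P/\varepsilon$ for $|\zeta|\le1+\varepsilon/P$.*

*Proof.* We construct $w_\pm$ with $0<w_\pm\le P/\varepsilon$ on $[0,1]$ and $L_{\pm1}w_\pm\ge1$. Since $E\omega^2=0$, the operator $E$ satisfies the maximum principle. By Lemma 4 we can take $w_+=E^{-1}1+\omega^2$.

For $w_-$ choose smooth cut-off functions $0\le\vartheta_1,\vartheta_2\le1$. Let $\vartheta_1$ pass from $0$ to $1$ on $x_1/8\le d\le x_1/4$, and $\vartheta_2$ on $x_1/2\le d\le x_1$. Put
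$$\tilde y=(1-\vartheta_2)|y|+\vartheta_2,\qquad X(x)=\int_0^x\vartheta_1^2y.$$
For a constant $K$,
$$e^{-KX}L_{-1}(\tilde ye^{KX})=L_{-1}\tilde y+K\vartheta_1^2y^2\tilde y-\nu K\big(2X'\tilde y'+X''\tilde y+KX'^2\tilde y\big).$$
We claim that this is $\gtrsim\nu d$ for a large fixed $K$.

- For $d\le x_1/2$ the first term is $\gtrsim\nu d$ by Lemma 2. The others vanish for $d\le x_1/8$, and their sum is at least $cK\vartheta_1^2-C_K\nu\vartheta_1\ge-C_K'\nu^2$.
- For $x_1/2\le d\le x_1$ the first term is bounded and the second dominates.
- For $d\ge x_1$ the expression equals $K(1-\nu K)y^2-(1+\nu K)y'$. Here $y'\le C$, since $y'^2\le u'\le1/\mu$ at an interior maximum of $y'$. Also $-\nu y'=v-y^2/2\ge c$ wherever $|y|$ is small.

Next, $L_{-1}(x(1-x))\ge2\nu-Cd$. This follows from $y'\le C$ for $d\ge x_1$, and from $xy'\le y$ on $[0,x_1]$, where $y$ is concave. Hence we can take
$$w_-=C\nu^{-2}\big(\tilde ye^{KX}+c\nu x(1-x)+\nu^4\big).$$

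Let $|\zeta|\le1$, write $\operatorname{Re}\zeta=2\tau-1$, and put $w=w_+^\tau w_-^{1-\tau}$. Concavity of the geometric mean and the arithmetic-geometric mean inequality give
$$L_{\operatorname{Re}\zeta}w\ge w\big(\tau/w_++(1-\tau)/w_-\big)\ge1.$$
For $g\in C^2$ with zero boundary values we have $L_{\operatorname{Re}\zeta}|g|\le|L_\zeta g|$ where $g\ne0$. Evaluating at a maximum of $|g|/w$ gives $|g|\le w\|L_\zeta g\|_\infty$.

A right side $h\in L^2$ is reduced to a continuous one of size $P\|h\|$ by subtracting the Dirichlet solution of $-\nu g''=h$. This proves the bound for $|\zeta|\le1$. A Neumann series extends it to the larger disc. ∎

The inflow layer is governed by the one-dimensional Schrödinger–Newton system, cf. [3]. The proof of its nondegeneracy below adapts the scaling and growth argument known for the Hartree equation [10].

**Lemma 8.** *$\mathcal B(w,w)\ge c\|Ew\|^2$ for all $w\in H^2\cap H^1_0$.*

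*Proof.* Otherwise, by (5), there is a sequence $\nu\to0$ with $h=Ew$, $\|h\|=1$ and $\mathcal B(w,w)\to0$.

In case (A), $w$ is bounded by Lemma 4. In case (B), $w=R_1h+tW_1$ with $R_1h$ bounded, and $\int Qw^2\ge q_0t^2-Cq_0|t|-C$. So $|t|\le P$, and $w$ is bounded on $\{d\le x_1\}$. Since $\int Qw^2\to-\mu$, we may assume after a reflection that $\int_0^{x_1}Q^-w^2\ge\mu/3$. By (3), $Q^-\lesssim\nu^{-2/3}e^{-Y/\nu}$ there.

Regard $\nu^{-1/3}y$, $u$, $\nu^{2/3}Q$, $w$ and $\nu^{1/3}h$ as functions of $s=\nu^{-2/3}x$. By Lemma 2 and the differential equations, a subsequence converges on $[0,\infty)$ to $\hat y,\hat u,-\mu\hat u',\hat w,\hat h$. The convergence is weak in $L^2$ for the last function and locally uniform for the others. The limit $\hat w$ is bounded, and it is nonzero by dominated convergence. Moreover
$$-\hat y''+\hat y\hat y'=\hat u,\qquad\hat u''+\hat y\hat u'=0,\qquad\hat y(0)=\hat u(0)=0.$$
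By Lemma 2, $\hat u'>0$, $0\le\hat y'\lesssim(1+s)^{-1/2}$, and $\hat y\asymp\sqrt s$ for large $s$.

As $\mathcal B\ge0$, the Cauchy–Schwarz inequality gives $\mathcal B(w,\varphi(\nu^{-2/3}\cdot))\to0$ for all $\varphi\in C_c^\infty[0,\infty)$ with $\varphi(0)=0$. Therefore
$$-\hat w''+(\hat y\hat w)'=\hat h,\qquad\hat h''+\hat y\hat h'+\hat u'\hat w=0,\qquad\hat w(0)=\hat h(0)=0.$$
This problem has a two-dimensional solution space. Scaling invariance provides the solution $(\hat y+s\hat y',\,3\hat u+s\hat u')$, whose first component grows like $\sqrt s$.

Consider the solution with $\hat w'(0)=1$ and $\hat h'(0)=0$. As long as $\hat w>0$, the second equation gives $\hat h\le0$, and then the first gives $\hat w'-\hat y\hat w\ge1$. So $\hat w$ stays positive and grows at least exponentially. No nontrivial combination of the two solutions has a bounded first component, a contradiction. ∎

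*Proof of the remaining assertions in cases (A) and (B).* Let $M(\zeta)=\zeta^2L_\zeta^{-T}QL_\zeta^{-1}$. By Lemma 7 and Cauchy's estimate there is $\Gamma=P\varepsilon^{-3}$ such that
$$\mu+\|M(1)\|\le\Gamma,\qquad\|M(1/\lambda)-M(1)\|\le\Gamma|\lambda-1|\quad\text{for }|\lambda|\ge1-1/\Gamma.$$
Take $\gamma=10\Gamma$, and let $\lambda\ne1-\mu/\gamma$ be an eigenvalue in this region. Then $(\gamma(\lambda-1)+\mu+M(\zeta))h=0$ with $\|h\|=1$. Pairing with $\bar h$ gives
$$(\gamma+\eta)(\lambda-1)=-\tau,\qquad|\eta|\le\Gamma,\qquad\tau=\mu+\langle M(1)h,\bar h\rangle.$$
By Lemma 8, $c\le\tau\le\Gamma$. Hence $|\lambda|\le1-8\tau/9\gamma$. It follows that $r(\gamma)\le1-c/\gamma$ and $N\le P\varepsilon^{-3}$.

The nonzero eigenvalues of $G_y$ are the reciprocals of those $\zeta$ for which $L_\zeta$ is singular. Lemma 7 gives $1-\rho\ge\varepsilon/P$. In case (B), $D$ has a real zero at $\sigma=-\varepsilon(1+o(1))$, so $1-\rho\le2\varepsilon$. ∎

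### 4.4 A sign change from minus to plus

*Proof of Theorem 1 in case (C).* Compare with a fixed state in $C_c^\infty$ close to $z$. This shows that $\|y-z\|$ is as small as we wish for $\mu\le\mu_0(z)$, uniformly in $\nu\le1$. Hence there are $s_1<s_2<s_3$ and $c_2>0$ such that $\tilde Y=Y-Y(s_2)$ is at least $3c_2$ at $s_1$ and $s_3$.

Let $w=\min\big(1,(2-\tilde Y/c_2)^+\big)$ on $[s_1,s_3]$ and $w=0$ elsewhere. Then $\int w'^2e^{-\tilde Y/\nu}$ is negligible. Up to a negligible term,
$$\int y'w^2e^{-\tilde Y/\nu}=\frac1\nu\int y^2w^2e^{-\tilde Y/\nu}=4\nu\int w^2\big((e^{-\tilde Y/2\nu})'\big)^2\gtrsim\nu.$$
By the Rayleigh principle, $\rho\ge e^{c/\nu}$.

Let $\phi(\zeta)=w(1)$, where now $L_\zeta w=0$, $w(0)=0$ and $w'(0)=1$. This is an entire function of order at most $1/2$, with $\phi(0)\ge e^{-C/\nu}$. By Hadamard's theorem $\phi(\zeta)=\phi(0)\prod_j(1-\lambda_j\zeta)$, where the $\lambda_j$ are the nonzero eigenvalues of $G_y$. They are real.

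Let $\gamma>\mu/2$. Solve (14) as an initial value problem with $w(0)=h(0)=0$, and let $\Delta(\zeta)$ be the determinant of the map $(w'(0),h'(0))\mapsto(w(1),h(1))$. For $|\zeta|\le1/2$ we have $|1/\kappa|\le4|\zeta|^3/\mu$. So $\Delta$ is holomorphic there, and Gronwall's lemma gives $\log|\Delta|\le C\nu^{-3}$. Since the coupling vanishes to third order at $\zeta=0$,
$$\Delta(\zeta)=e^{-Y(1)/\nu}\phi(\zeta)^2+O(\zeta^3)\quad\text{as }\zeta\to0.$$
The coefficient of $\zeta^2$ in $\log\Delta$ is therefore $-\sum_j\lambda_j^2\le-\rho^2$.

If $\Delta$ had no zero in $|\zeta|\le1/2$, the Borel–Carathéodory inequality would bound the modulus of this coefficient by $C\nu^{-3}$. This contradicts $\rho\ge e^{c/\nu}$. Hence $r(\gamma)\ge2$, and (13) covers $\gamma\le\mu/2$. ∎

## 5 The variant with an exact adjoint

The one-dimensional experiments of [8] use their scheme (43). It replaces the second line of (12) by
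$$-\nu p_{k+1}''-y_kp_{k+1}'=y_k-z.$$
Let $\tilde N$ be defined like $N$ for this scheme.

**Theorem 2.** *As $\nu\to0$, $\tilde N\ge e^{(S-o(1))/\nu}$ in case (B). In case (C), $\tilde N=\infty$ for small $\nu$.*

*Proof.* Implication (13) remains valid, and (14) holds with $E^T$ in place of $L_\zeta^T$. In case (C) the determinant becomes $\phi(\zeta)\int e^{-Y/\nu}+O(\zeta^3)$, and the argument of section 4.4 applies.

In case (B), the Green function of $F$ with pole $t$ is nonnegative. By (9) it is at most
$$\frac1{\nu\,\omega(t)^2}\min\Big(\int_0^t\omega^2,\int_t^1\omega^2\Big)\lesssim\frac1\nu.$$
Comparison with a fixed bump function gives $F^{-1}\Phi_1\ge c$ near $x_0$. By (11), $\tau:=\langle QW_1,F^{-1}\Phi_1\rangle\ge1/P$.

Fix $\eta>0$ and let $\mu/2<\gamma\le e^{-\eta/\nu}/\varepsilon$. For $|s+1|\le1/2$, the number $\zeta=(\gamma\varepsilon/\tau)^{1/3}s$ is negligible. So is $L_\zeta^{-1}-F^{-1}$, and $K=\kappa+R_1^TQL_\zeta^{-1}$ equals $\gamma\zeta^{-3}\mathrm{Id}$ up to a negligible relative error.

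By (15), $h=K^{-1}\Phi_1$ solves the eigenvalue problem if
$$\varepsilon+\langle QW_1,L_\zeta^{-1}K^{-1}\Phi_1\rangle=0.$$
The left side is $\varepsilon(1+s^3+o(1))$, so it has a zero by Rouché's theorem. All these $\gamma$ therefore give an eigenvalue outside the unit disc. As $\eta$ was arbitrary, (13) proves the claim. ∎

## 6 Conclusions

For generic targets and small control cost, iteration (12) with the best constant $\gamma$ has local complexity polynomial in $1/\nu$ exactly when the target does not change sign. In case (B) with a shock the complexity is $(1-\rho)^{-3+o(1)}$, so the retardation factor is exponentially large although the minimizer is uniformly nondegenerate. The two targets tested in [8] lie on opposite sides of this classification: $z=1$ belongs to case (A), and $z=\sin13x$ to case (C) for small $\mu$.

We have not proved a matching upper bound in case (B) when $v_*(x_0)=0$, nor for the variant of section 5. Operator-valued preconditioners and step sizes that vary with $k$ are not covered.
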